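\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Aa}{\mathcal{A}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\title{Robust or Exponentially Slow: A Dichotomy for Iterative\\ Bregman Projections with Sign-Symmetric Column Patterns}
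\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sinkhorn's algorithm and its extension to network flows have ``robust'' rates, which depend only polynomially on the inverse of the entropic regularization $\gamma$. We determine how far this extends for two Kullback--Leibler (KL) projection schemes: the row-by-row method, and the two-block method that contains flow-Sinkhorn. We consider classes of linear programs defined by a set of allowed column patterns, closed under negation, together with slack variables. There are exactly two cases.
If all patterns are those of a bidirected network, instances with bounded nonnegative costs and bounded solutions are solved to accuracy $\epsilon$ in $O(\epsilon^{-2})$ sweeps, up to logarithms.
If any other pattern is allowed, the class contains programs with $d$ variables, bounded costs and solutions, and a matrix of condition number at most $\sqrt2$, on which the primal and the dual error both stay above a constant for $e^{cd}$ sweeps, for every $\gamma\le c/\log d$.
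We also classify the individual matrices whose row projections are non-expansive in some norm independent of the data. Up to scaling, repetitions and direct sums, they are the bidirected incidence matrices and their transposes.
When a bound on the optimal potentials is known, clipping the two-block iterates restores the robust dual rate for every matrix.
\end{abstract}

\section{Introduction}

The success of Sinkhorn's algorithm for optimal transport~\citep{Cuturi13} suggests a recipe for other linear programs: add an entropy, split the constraints, and project on each piece in turn for the KL divergence. The recipe converges on strictly feasible problems. It is a useful linear programming method only if it remains fast when the regularization is small. \citet{Peyre26} asked which structure is responsible for this, proposed non-expansiveness of the dual iteration as a sufficient condition, and verified it for transport on graphs. This paper shows that, for sign-symmetric classes of constraint matrices, the condition is also necessary, and that it holds only for networks.

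\paragraph{Entropic linear programs.}
Let $A\in\RR^{m\times d}$ have no zero row or column, let $C\in\RR^d$, and assume throughout that $Ax=b$ has a solution in $\RR^d_{++}$. For a reference $z\in\RR^d_{++}$ and a temperature $\gamma\ge0$, set
\begin{equation}\label{eq:primal}\tag{$\mathcal P_\gamma$}
F_\gamma^\star\eqdef\min_{x\ge0,\ Ax=b}\ \dotp Cx+\gamma\KL(x|z),
\qquad \KL(x|z)\eqdef\sum_i x_i\log\frac{x_i}{z_i}-x_i+z_i .
\end{equation}
For $\gamma>0$, the value $F_\gamma^\star$ is the maximum of the dual function
\[
F_\gamma(u)\eqdef\dotp bu+\gamma\norm z_1-\gamma\norm{x(u)}_1,
\qquad x(u)_i\eqdef z_i\,e^{((A^\top u)_i-C_i)/\gamma},
\]
and the primal solution is $x_\gamma=x(u_\gamma)$ for any maximizer $u_\gamma$. A KL projection on some of the constraints maximizes $F_\gamma$ exactly in the corresponding potentials. We write $\Delta_k\eqdef F_\gamma^\star-F_\gamma(u^{(k)})$ for the gap after $k$ sweeps, starting from $u^{(0)}=0$.

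\paragraph{Robust rates.}
Convergence of cyclic projections goes back to \citet{Bregman67}. It is asymptotically linear~\citep{LuoTseng92}, with constants that depend on the instance. For optimal transport, \citet{Altschuler17} and \citet{Dvurechensky18} obtained bounds polynomial in $1/\gamma$, the latter leading to $O(\epsilon^{-2})$ sweeps up to logarithms. \citet{Wang26} described the limit of Sinkhorn's iterates as $\gamma\to0$. For general two-block splittings, \citet{Peyre26} proved $\Delta_k=O(XU^2/(\gamma k))$, where $X$ bounds the mass and $U$ bounds the potentials along the \emph{whole orbit}. General analyses of block coordinate descent similarly involve the radius of a level set~\citep{BeckTetruashvili13}. Non-expansiveness is what replaces $U$ by the size of an \emph{optimal} potential. On networks it reflects an order-preserving property already used by \citet{BertsekasElBaz87}.

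\paragraph{Slow convergence of coordinate methods.}
On quadratic problems, cyclic coordinate descent can be slower than its randomized version by a polynomial factor in the dimension~\citep{SunYe21}. At zero temperature the dual of a linear program is not smooth, and coordinate methods can stop at non-optimal points; see \citet{VoracekWerner24} for examples. Entropic smoothing removes these fixed points. These results leave open whether the smoothed iteration is always polynomial in $d$, $1/\gamma$ and the size of the solution, as projected gradient methods are.

\paragraph{Contributions.}
The main result is an exponential lower bound, Theorem~\ref{thm:slow}. It applies as soon as one non-network column pattern and its negative are allowed, for example an arc that loses half of its flow, or a variable that enters three constraints. Together with the upper bound of Theorem~\ref{thm:fast}, it gives the dichotomy of Corollary~\ref{cor:dichotomy}. The upper bound follows the route of \citet{Dvurechensky18} and \citet{Peyre26}, and is included to complete the classification. The second contribution, Theorem~\ref{thm:rigid}, concerns individual matrices and lists all those whose row projections are non-expansive in some data-independent norm. Section~\ref{sec:clip} shows that a small change in the algorithm solves the hard instances quickly. Complete proofs are in Appendices~\ref{app:fast}--\ref{app:rigid}.

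\section{Iterative KL Projections}\label{sec:schemes}

Except in Theorem~\ref{thm:rigid}, the variables are scaled so that every column of $A$ has $\ell^1$ norm one. Both schemes below are unaffected when a constraint is multiplied by $-1$.

\paragraph{Row-by-row scheme.}
The projection on row $j$ changes $u_j$ so that $(Ax(u))_j=b_j$. A sweep projects once on every row, in an order that may change from one sweep to the next. This covers every splitting whose blocks consist of rows with disjoint supports, and in particular Sinkhorn's algorithm.

\paragraph{Two-block scheme.}
Introduce a copy $f_{ji}$ of the variable $x_i$ for each nonzero entry $A_{ji}$, and set
\[
\Cc_1\eqdef\Big\{f:\ \sum_i\sign(A_{ji})f_{ji}=b_j\ \text{for all }j\Big\},
\qquad
\Cc_2\eqdef\big\{f:\ f_{ji}=|A_{ji}|\,x_i\ \text{for some }x\big\}.
\]
Start from $f_{ji}=|A_{ji}|x(u)_i$. The KL projection on $\Cc_1$ multiplies $f_{ji}$ by $s_j^{\sign(A_{ji})}$, where $s_j$ is the positive root of
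\begin{equation}\label{eq:root}
\lambda_j^+s_j-\lambda_j^-/s_j=b_j,
\qquad \lambda_j^\pm\eqdef\sum_i\max(\pm A_{ji},0)\,x(u)_i .
\end{equation}
The projection on $\Cc_2$ is a weighted geometric mean, and replaces $x_i$ by $x_i\prod_js_j^{A_{ji}}$. One sweep is therefore
\[
u^{(k+1)}=\Psi(u^{(k)}),\qquad \Psi(u)\eqdef u+\gamma\log s .
\]
When $2A$ is the incidence matrix of a graph, this is the flow-Sinkhorn algorithm of \citet{Peyre26}. For $A\ge0$ it is generalized iterative scaling~\citep{DarrochRatcliff72}, and for $b=0$ it is the parallel update of \citet{Collins02}.

\paragraph{Classes of matrices.}
We describe a class of linear programs by the ways in which one variable may enter the constraints.

\begin{definition}[Column patterns]\label{def:pattern}
A \emph{pattern} is a list $p=(p_1,\dots,p_q)$ of nonzero numbers with $\sum_l|p_l|=1$, taken up to permutation. The \emph{network patterns} are $(\pm1)$ and $(\pm\frac12,\pm\frac12)$, with all choices of signs. A set $\Gamma$ of patterns is \emph{sign-symmetric} if $-p\in\Gamma$ whenever $p\in\Gamma$. The class $\Aa(\Gamma)$ consists of the matrices in which the nonzero entries of each column form either a slack pattern $(\pm1)$ or a pattern of $\Gamma$.
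\end{definition}

Network patterns describe bidirected graphs. They cover optimal transport, transshipment and fractional matching. A pattern is non-network exactly when it has an entry of modulus less than $\frac12$.

\paragraph{Units and errors.}
Additive accuracy is meaningful only after the units of mass and cost are fixed.

\begin{definition}[Normalized instance]\label{def:normal}
An instance with $d\ge3$, $z=\ones/d$ and $0<\gamma\le1$ is \emph{normalized} if $0\le C\le1$, some solution of $(\mathcal P_0)$ has mass at most $1$, $\norm{x_\gamma}_1\le1$, and $\norm{u_\gamma}_\infty\le1$ for some maximizer $u_\gamma$.
\end{definition}

The dual and primal errors of $u$ for the unregularized program are
\[
e_D(u)\eqdef|F_0^\star-F_\gamma(u)|,
\qquad
e_P(u)\eqdef\big(\dotp C{x(u)}-F_0^\star\big)_++\norm{Ax(u)-b}_1 .
\]

\section{The Dichotomy}\label{sec:main}

We start with the favorable case. No bound on the orbit is assumed.

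\begin{theorem}[Robust rate on networks]\label{thm:fast}
Consider a normalized instance in which every column has a network pattern, and let $k_\gamma\eqdef\lceil72\gamma^{-2}\log(2/\gamma)\rceil$. Both schemes satisfy
\begin{equation}\label{eq:rate}
\Delta_k\le\frac{144}{\gamma k}\qquad\text{for all }k\ge k_\gamma .
\end{equation}
Moreover, for some $k\le2k_\gamma$, both $e_D(u^{(k)})$ and $e_P(u^{(k)})$ are at most $\gamma(9+\log d)$.
\end{theorem}

\paragraph{Proof sketch.}
Non-expansiveness keeps the orbit within distance $1$ of $u_\gamma$, so the residual controls the gap. The ascent in one sweep is at least a constant times the squared residual divided by a bound on the mass, and this bound is affine in the current gap. The resulting recursion can be integrated explicitly. See Appendix~\ref{app:fast}.

\medskip
With $\gamma=\epsilon/(9+\log d)$, this gives accuracy $\epsilon$ in $O(\epsilon^{-2})$ sweeps, up to logarithms. For every other sign-symmetric class, even a fixed accuracy takes exponential time.

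\begin{theorem}[Exponential stall outside networks]\label{thm:slow}
Let $p$ be a non-network pattern with $q$ entries. There is $c=c(p)>0$ such that, for every $n\ge2$, there is a strictly feasible linear program $(A,b,C)$ with $A\in\Aa(\{p,-p\})$ and $d=2q(2n+1)$ variables that has the following properties.
\begin{enumerate}
\item[(i)] The $m$ singular values of $A$ lie in $[1,\sqrt2]$, and $\norm u_\infty\le\norm{A^\top u}_\infty$ for all $u$. One has $0\le C\le1$, all feasible points have mass at most $1$, and the dual linear program has a solution of $\ell^\infty$ norm $\frac12$.
\item[(ii)] For $z=\ones/d$ and every $0<\gamma\le c/\log d$, both schemes satisfy
\[
F_0^\star-F_\gamma(u^{(k)})\ge c
\quad\text{and}\quad
e_P(u^{(k)})\ge c
\qquad\text{for all }k\le e^{cd}.
\]
For the row-by-row scheme, this holds for every choice of the orders.
\item[(iii)] For $z=\ones/d$ and $0<\gamma\le c/d$, the instance is normalized.
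\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
The simplest case is a path on which each arc loses half of its flow, with a very small demand at each vertex. Measure the potentials $w_t$ from their optimal values, in units of $\gamma$. An arc imposes the soft constraint $w_t\ge2w_{t-1}$, and the demand pulls $w_t$ down against it. The KL update responds asymmetrically. If the constraint is slack, $w_t$ falls by a fixed fraction of the slack, however small the demand is. But $w_t$ can rise only by the logarithm of a ratio of masses. An initial displacement of order $1/\gamma$ thus travels along the path and doubles at each vertex. It reaches the end in polynomial time, and takes exponential time to undo. In the meantime the far end holds the first potentials down, which diverts a constant amount of mass to expensive variables. A general pattern simulates this path with $2q$ rows per vertex. See Appendix~\ref{app:slow}.

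\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Let $\Gamma$ be sign-symmetric, and fix one of the two schemes. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Gamma$ contains only network patterns.
\item[(b)] The updates of the scheme are non-expansive in $\ell^\infty$ for all $A\in\Aa(\Gamma)$ and all data.
\item[(c)] The rate~\eqref{eq:rate} holds for all normalized instances with $A\in\Aa(\Gamma)$.
\item[(d)] On these instances, $\Delta_k\le\epsilon$ is reached in a number of sweeps polynomial in $d$, $1/\gamma$ and $1/\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:linf} below gives (a)$\Leftrightarrow$(b). Theorem~\ref{thm:fast} gives (a)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is clear. If (a) fails, apply Theorem~\ref{thm:slow} with $\gamma=c/d$. Since $F_\gamma^\star\ge F_0^\star$, one has $\Delta_k\ge c$ for $k\le e^{cd}$, so (d) fails.
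\end{proof}

\paragraph{Non-expansiveness cannot be dropped.}
When $\Psi$ is non-expansive, \citet[Proposition~4.1]{Peyre26} bounds the orbit by $2\kappa(\norm C_\infty+\gamma H_\gamma)$. Here $H_\gamma=\norm{\log(x_\gamma/z)}_\infty$, and $\kappa$ is the constant in the $\ell^\infty$ estimate of the first-block potentials by the image of the dual variable under the transposed constraint matrix. Our instances have a slack variable in each row, so $\kappa\le1$, and $\gamma H_\gamma\le2$ in case (iii). Yet their potentials reach size $e^{\Omega(d)}$. The exponentially small quantities in these programs are entries of $b$, which have $O(d)$ bits when $p$ is rational.

\paragraph{The usual stopping test is misleading.}
On any normalized instance, the two-block scheme reaches $\norm{Ax-b}_1\le\eta$ within $O(\gamma^{-2}\eta^{-2})$ sweeps, by~\eqref{eq:ascent} below. On the instances of Theorem~\ref{thm:slow}, with $\gamma=c/d$, $\eta<c$ fixed and $d$ large, this happens during the stall. A test on the residual then accepts a point whose cost exceeds the optimum by at least $c-\eta$.

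\section{Non-expansive Constraint Matrices}\label{sec:rigid}

We now turn from classes to individual matrices. ``All data'' means all $C$, $z$, $\gamma>0$ and all strictly feasible $b$. The proofs are in Appendix~\ref{app:rigid}.

\paragraph{The uniform norm.}
In $\ell^\infty$, the answer can be read from the columns.

\begin{proposition}[Non-expansiveness in $\ell^\infty$]\label{prop:linf}
The map $\Psi$ is non-expansive in $\ell^\infty$ for all data if and only if every column of $A$ has a network pattern. The same holds for the family of row projections.
\end{proposition}

\paragraph{Arbitrary norms.}
A norm adapted to $A$ might be expected to succeed where $\ell^\infty$ fails. Call $A$ \emph{stable} if some norm on $\RR^m/\ker(A^\top)$ makes every row projection non-expansive, for all data. The columns need not be normalized here. Stability is unchanged when we keep only one of several proportional rows, or of several proportional columns. A matrix without such repetitions is \emph{reduced}. Stability can also be checked on each connected component of the bipartite graph of nonzero entries.

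\begin{theorem}[Classification of stable matrices]\label{thm:rigid}
A reduced connected matrix is stable if and only if its rows and columns can be multiplied by nonzero scalars so that all entries lie in $\{0,\pm1\}$ and
\begin{enumerate}
\item[(i)] every column has at most two nonzero entries, or
\item[(ii)] every row has at most two nonzero entries.
\end{enumerate}
In that case the projection on any block of rows is non-expansive in the same norm.
\end{theorem}

\paragraph{Proof sketch.}
The Jacobians of the row projections are convex combinations of finitely many linear projections, whose products must be bounded. Moving a perturbation around a cycle forces the entries to be $\pm1$ after scaling. A row with three nonzero entries can make a potential oscillate between two values. A column with three nonzero entries can absorb the upward moves in one row and the downward moves in another. If both are present, a shortest path between them turns the oscillation into an unbounded drift.

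\medskip
In case (ii) the kernel of $A$ has dimension at most one. Thus, among reduced connected matrices, every stable one with a feasible set of dimension at least two is a scaled network. For example, the matrix of three-marginal transport, with at least two points per marginal, is not stable.

\begin{remark}[The signature criterion]
\citet[Proposition~G.2]{Peyre26} states that a two-block sweep is order-preserving whenever a change of column signs makes both blocks nonnegative. This does not hold in that generality. For $A=(1,1,-2)^\top/4$, the blocks $\Cc_1$ and $\Cc_2$ are defined by
\[
\tilde A_1=\diag(1,1,-1),\qquad
\tilde A_2=\begin{pmatrix}1&0&-\frac12\\0&1&-\frac12\end{pmatrix}.
\]
They satisfy the sign condition, and also the balance condition $\tilde A_1^\top\ones=\tilde A_2^\top\ones$. But $\Psi(u)=u-(1,1,-1)^\top A^\top(u-u_\gamma)$, whose first coordinate decreases with $u_2$. Non-expansiveness in the two applications of that paper is not affected, since both are networks.
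\end{remark}

\section{Clipped Projections for General Linear Programs}\label{sec:clip}

The stall comes from potentials that travel far away while carrying almost no mass. If a bound on an optimal potential is known, such moves can be forbidden. Clipped updates appear in unbalanced transport with total variation penalties~\citep{Chizat18}, and the argument below is the standard one for box-constrained descent in $\ell^\infty$; see for instance \citet{SidfordTian18}.

\begin{proposition}[Clipping restores the rate]\label{prop:clip}
For every normalized instance, whatever its column patterns, the iteration
$u^{(k+1)}_j=\max\{-1,\min\{1,\Psi(u^{(k)})_j\}\}$
satisfies~\eqref{eq:rate}.
\end{proposition}

The proof is in Appendix~\ref{app:fast}. On the programs of Theorem~\ref{thm:slow}, with $\gamma=c/d$, the clipped iteration reaches dual error $O(\log d/d)$ in $O(d^2\log d)$ sweeps. The exact projections keep a constant error for $e^{cd}$ sweeps.

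\section*{Conclusion}

Among sign-symmetric classes of linear programs, the two KL projection schemes are polynomial exactly when they are non-expansive in $\ell^\infty$, and this happens exactly for bidirected networks. In the other classes, bounded solutions and a well-conditioned matrix do not prevent an exponential stall, so the orbit needs a safeguard or further structure. The lower bound uses rows with entries of both signs. It does not apply to classes of nonnegative matrices, and it does not cover greedy orders or exact projections on large coupled blocks.

\appendix

\section{Proof of the robust rates}\label{app:fast}

Set $v\eqdef(u-u_\gamma)/\gamma$, $x=x(u)$ and $r\eqdef Ax-b$. Since $b=Ax_\gamma$, the scaled gap is
\[
E(v)\eqdef\frac{F_\gamma^\star-F_\gamma(u)}\gamma=\sum_i(x_\gamma)_i\big(e^{(A^\top v)_i}-1-(A^\top v)_i\big).
\]
It is convex with gradient $r$ and vanishes at $0$, so $E\le\dotp rv$. We write $E_k=\Delta_k/\gamma$. If $z=\ones/d$, $d\ge3$ and $(\mathcal P_0)$ has a solution $x^\circ$ of mass $M\le1$, then $\KL(x^\circ|z)\le M(\log d-1)+1\le\log d$. Hence
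\begin{equation}\label{eq:bias}
F_0^\star\le F_\gamma^\star\le F_0^\star+\gamma\log d .
\end{equation}

\begin{lemma}[Mass and ascent]\label{lem:basic}
Assume $\norm{x_\gamma}_1\le1$. Then $\norm x_1\le2(1+E)$ at every point, and no update of either scheme increases $E$. For the two-block scheme, and for the row-by-row scheme when all patterns are network patterns,
\begin{equation}\label{eq:ascent}
E_k-E_{k+1}\ge\frac{\norm{r^{(k)}}_1^2}{36(1+E_k)} .
\end{equation}
\end{lemma}

\begin{proof}
The mass bound follows from $e^y\le2+2(e^y-1-y)$, which is equivalent to $2y\le e^y$.

The columns have unit $\ell^1$ norm, so Jensen's inequality gives $E(v+\delta)\le E(v)+Q(\delta)$, where
\[
Q(\delta)\eqdef\sum_j\lambda_j^+(e^{\delta_j}-1)+\lambda_j^-(e^{-\delta_j}-1)-b_j\delta_j .
\]
By~\eqref{eq:root}, the two-block step $\delta=\log s$ minimizes $Q$. Since $\sum_j(\lambda_j^++\lambda_j^-)=\norm x_1$, and $e^y-1-y\le y^2$ on $[-1,1]$,
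\begin{equation}\label{eq:Q}
Q(\delta)\le\dotp r\delta+2(1+E)\norm\delta_\infty^2\qquad\text{if }\norm\delta_\infty\le1 .
\end{equation}
Take $\delta=-\tau\sign(r)$ with $\tau=\norm r_1/(4(1+E))$. One has $\tau\le1$ because $\norm r_1\le\norm x_1+1$. This gives~\eqref{eq:ascent} with $8$ in place of $36$.

A projection on row $j$ that changes $v_j$ by $\delta$, and $x$ into $x'$, lowers $E$ by
\[
\sum_i(x_i-x_i')+b_j\delta=\KL(x'|x)\ge\sum_i\big(\sqrt{x_i'}-\sqrt{x_i}\big)^2,
\]
where we used $b_j=(Ax')_j$. With network patterns, each $x_i$ changes at most twice in a sweep. Let $h_i^2$ be the sum of the squared changes of $\sqrt{x_i}$, so that $\sum_ih_i^2\le D\eqdef E_k-E_{k+1}\le E_k$. Throughout the sweep, $x_i$ differs from its starting value $x_i^{(k)}$ by at most $2h_i(2x_i^{(k)})^{1/2}+2h_i^2$. Each row has zero residual at some moment of the sweep. Summing over the rows and applying the Cauchy--Schwarz inequality,
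\[
\norm{r^{(k)}}_1\le2\big(2D\norm{x^{(k)}}_1\big)^{1/2}+2D\le6\sqrt{D(1+E_k)} .\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:fast}.}
All updates fix $u_\gamma$, so Proposition~\ref{prop:linf} gives $\norm{u^{(k)}-u_\gamma}_\infty\le1$. Thus $E_k\le\norm{r^{(k)}}_1/\gamma$, and
\begin{equation}\label{eq:rec}
E_k-E_{k+1}\ge\frac{\gamma^2E_k^2}{36(1+E_k)} .
\end{equation}
Since $F_\gamma(0)\ge0$ and $F_\gamma(u_\gamma)\le\norm b_1+\gamma\le2$, one has $E_0\le2/\gamma$. Let $\varphi(E)=1/E-\log E$. The function $-\varphi'(E)=(1+E)/E^2$ is decreasing, so~\eqref{eq:rec} gives $\varphi(E_{k+1})-\varphi(E_k)\ge\gamma^2/36$ while the gap is positive. Therefore
\[
\frac2{E_k}\ge\varphi(E_k)\ge\frac{k\gamma^2}{36}-\log\frac2\gamma\ge\frac{k\gamma^2}{72}\qquad(k\ge k_\gamma),
\]
which is~\eqref{eq:rate}.

In particular $E_{k_\gamma}\le2/\log2<3$. Some $k\in[k_\gamma,2k_\gamma)$ therefore has $E_k-E_{k+1}\le3/k_\gamma$. For this $k$, inequality~\eqref{eq:ascent} gives $\norm{r}_1^2\le432/k_\gamma\le9\gamma^2$. By~\eqref{eq:bias}, $e_D\le\gamma\max(3,\log d)$. Finally,
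\[
\dotp Cx+\gamma\KL(x|z)=F_\gamma(u)+\dotp ur
\]
and $\norm u_\infty\le2$, so $e_P\le\gamma\log d+3\norm r_1\le\gamma(9+\log d)$. \qed

\paragraph{Proof of Proposition~\ref{prop:clip}.}
The function $Q$ is separable and convex. The clipped step therefore minimizes it among the steps that keep $u$ in $[-1,1]^m$. This box contains $u_\gamma$, so $\norm v_\infty\le2/\gamma$, and $\delta=-\tau v$ is admissible for $\tau\in[0,1]$. With $\tau=\gamma^2E/(16(1+E))$, inequality~\eqref{eq:Q} gives
\[
Q(-\tau v)\le-\tau E+\frac{8(1+E)\tau^2}{\gamma^2}=-\frac{\gamma^2E^2}{32(1+E)} .
\]
Hence~\eqref{eq:rec} holds, and~\eqref{eq:rate} follows as above. \qed

\section{Proof of the exponential lower bound}\label{app:slow}

Order the pattern so that $a\eqdef|p_1|<\frac12$, and set
\[
g\eqdef\frac{1-a}a>1,\qquad\mu\eqdef\frac{1-2a}{6q},\qquad\beta\eqdef\frac1{32g^2}.
\]
The letter $K$ denotes constants that depend only on $p$ and may change from line to line. The constant $c$ is chosen small in terms of them.

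\paragraph{The matrix.}
The rows are indexed by $(t,\nu,\sigma)$, with a layer $t\in\{0,\dots,n\}$, $\nu\in\mathbb Z/q\mathbb Z$ and $\sigma=\pm1$. There are two kinds of columns.
\begin{itemize}
\item Each row $(t,\nu,\sigma)$ has a \emph{slack}, whose only entry is $\sigma$, in that row.
\item For $1\le t\le n$, $\nu\in\mathbb Z/q\mathbb Z$ and $\zeta=\pm1$, there is a \emph{link of layer $t$}. Its \emph{head} is the entry $\zeta p_1$ in row $(t,\nu+1,-\sign(\zeta p_1))$. Its \emph{tails} are the entries $\zeta p_l$ in the rows $(t-1,\nu+l,\sign(\zeta p_l))$, for $2\le l\le q$.
\end{itemize}
This matrix belongs to $\Aa(\{p,-p\})$ and has $d=2q(2n+1)$ columns. Now multiply each row $(t,\nu,\sigma)$ by $\sigma$, and still call the result $A$. This only changes the signs of potentials and residuals, so it suffices to prove (i)--(iii) for this matrix.

Each slack now has entry $1$. Each link has head $-a$ and positive tails with sum $1-a$. For fixed $l$, the map from $(\nu,\zeta)$ to the row carrying the $l$-th entry is a bijection onto a layer. Consequently every row of a layer $t\ge1$ carries exactly one head, and the tails in every row of a layer $t<n$ sum to $1-a$.

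The matrix contains the identity, its columns have $\ell^1$ norm $1$, and its rows have $\ell^1$ norm at most $2$. This proves the assertions on $A$ in (i).

\paragraph{The data.}
Let $\ell_t\eqdef\mu g^{-t}(1+2^{-t})$. Define $x^\circ$ to be $\mu$ on the slacks of layer $0$, $\ell_t$ on the links of layer $t$ for $2\le t\le n$, $(1-a)\ell_{n+1}$ on the slacks of layer $n$, and $0$ elsewhere. Let $\chi$ be the indicator vector of the columns where $x^\circ$ vanishes. Set
\[
b\eqdef Ax^\circ,\qquad u^\circ\eqdef\tfrac12\ones,\qquad C\eqdef A^\top u^\circ+\beta\chi .
\]
The vector $b$ is constant on each layer, with values
\begin{equation}\label{eq:b}
b_{[0]}=\mu,\qquad b_{[1]}=(1-a)\ell_2,\qquad
b_{[t]}=(1-a)\ell_{t+1}-a\ell_t=-\frac{a\mu}2(2g)^{-t}\quad(2\le t\le n).
\end{equation}
The column sums of $A$ are $1$ and $1-2a$, so $0\le C\le1$. Every feasible $x$ satisfies $(1-2a)\norm x_1\le\dotp\ones b\le6q\mu$, hence $\norm x_1\le1$. By complementary slackness, $x^\circ$ and $u^\circ$ are optimal, and $F_0^\star=\dotp b{u^\circ}$. To obtain a positive feasible point, add $\eta(2g)^{-t}$ to each link of layer $t$, with $\eta>0$ small, and adjust the slacks. Those of layers $t\ge1$ increase strictly, and those of layer $0$ stay positive. This proves (i).

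\paragraph{A bound along the orbit.}
Let $\gamma\le c/\log d$, and set
\[
w\eqdef\frac{u-u^\circ}\gamma,\qquad y\eqdef A^\top w,\qquad\rho\eqdef\frac1{2\gamma},\qquad\Lambda\eqdef\log\frac{6d}\gamma\ge1 .
\]
Then $x_i=d^{-1}\exp(y_i-\beta\chi_i/\gamma)$, and the orbit starts at $w=-\rho\ones$. The ratio $\Lambda/\rho$ tends to $0$ with $c$, uniformly in $n$ and $\gamma$.

By~\eqref{eq:bias} and $F_\gamma(0)\ge0$, one has $\Delta_0\le2$. Lemma~\ref{lem:basic} then gives $\norm x_1\le6/\gamma$ initially and after every update. Thus, at all times,
\begin{equation}\label{eq:wall}
y_i\le\Lambda+\beta\chi_i/\gamma .
\end{equation}

\paragraph{Slow rise and fast fall.}
Let $W_t$ be the current maximum of $w$ on layer $t$. Put $\omega=a$ for the two-block scheme and $\omega=1$ for the row-by-row scheme.

\begin{lemma}[One update]\label{lem:step}
When a row $j$ of a layer $t\ge2$ is updated, its new value $w_j^+$ satisfies
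\begin{align}
w_j^+&\le w_j+Kt\Lambda,\label{eq:rise}\\
w_j^+&\le(1-\omega)w_j+\omega\,(gW_{t-1}+Kt).\label{eq:fall}
\end{align}
\end{lemma}

\begin{proof}
Let $i$ be the link with head in row $j$, and let $\delta=w_j^+-w_j$. Then $\chi_i=0$, the head is the only negative entry of the row, and $b_j<0$. For the two-block scheme,~\eqref{eq:root} gives $ax_ie^{-\delta}\ge|b_j|$. For a row projection, the constraint gives $ax_ie^{-a\delta}\ge|b_j|$. In both cases,~\eqref{eq:b} yields
\[
\delta\le\frac\omega a\log\frac{ax_i}{|b_j|}\le\frac\omega a\,(y_i+Kt).
\]
Inserting $y_i\le\Lambda$ gives~\eqref{eq:rise}. Inserting $y_i\le(1-a)W_{t-1}-aw_j$ gives~\eqref{eq:fall}.
\end{proof}

\begin{lemma}[Some layer is always far down]\label{lem:wave}
If $c$ is small enough, then after any number $k\le g^{n/2}$ of sweeps there is $t\in\{2,\dots,n\}$ with $W_t\le-\rho g^{t-2}/4$.
\end{lemma}

\begin{proof}
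Set $k_2=0$ and $k_t=k_{t-1}+\lceil t/a\rceil$, so that $k_t\le Kt^2$. For a constant $K_1=K_1(p)$ fixed below, set
\[
\rho_2=\rho,\qquad\rho_t=\rho_{t-1}-e^{-t}\rho-K_1t^3g^{2-t}\Lambda .
\]
One has $\sum_{t\ge3}e^{-t}<\frac1{10}$ and $\sum_tt^3g^{-t}<\infty$. For small $c$, all $\rho_t$ therefore lie in $[\rho/2,\rho]$. We show by induction that $W_t\le-\rho_tg^{t-2}$ after $k_t$ sweeps. For $t=2$ this is the initial condition.

Let $t\ge3$. By the induction hypothesis and~\eqref{eq:rise},
\[
W_{t-1}\le-\rho_{t-1}g^{t-3}+Kt^2\Lambda
\]
at every moment between times $k_{t-1}$ and $k_t$. By~\eqref{eq:rise} again, $W_t\le Kt^3\Lambda$ at time $k_{t-1}$. Each row of layer $t$ is then updated $\lceil t/a\rceil$ times. Iterate~\eqref{eq:fall}, and note that $\vartheta\eqdef(1-\omega)^{\lceil t/a\rceil}\le e^{-t}$. At time $k_t$ we obtain
\[
W_t\le\vartheta Kt^3\Lambda+(1-\vartheta)\big(-\rho_{t-1}g^{t-2}+Kt^2\Lambda\big)\le-\rho_tg^{t-2},
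\]
provided $K_1$ is large enough in terms of the constants of Lemma~\ref{lem:step}.

If $k_t\le k<k_{t+1}$ with $t<n$, then~\eqref{eq:rise} gives $W_t\le-\rho g^{t-2}/2+Kt^2\Lambda$. If $k_n\le k\le g^{n/2}$, it gives $W_n\le-\rho g^{n-2}/2+Kng^{n/2}\Lambda$. The sequences $t^2g^{-t}$ and $ng^{-n/2}$ are bounded, so the claim follows when $\Lambda/\rho$ is small.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:slow}(ii).}
Since $d\le6qn$, one has $e^{cd}\le g^{n/2}$ for small $c$. Fix $k\le e^{cd}$, and take $t$ from Lemma~\ref{lem:wave}. Let $\bar w_\tau$ be the average of $w$ on layer $\tau$. The average of $y$ over the links of layer $\tau$ is $(1-a)\bar w_{\tau-1}-a\bar w_\tau$. Among the links, only those of layer $1$ have $\chi_i=1$. Since $1-a>\frac12$, inequality~\eqref{eq:wall} gives
\[
\bar w_{\tau-1}\le\bar w_\tau/g+2\Lambda\quad(\tau\ge2),
\qquad
\bar w_0\le\bar w_1/g+2\Lambda+2\beta/\gamma .
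\]
Using $\rho/(4g^2)=4\beta/\gamma$, we find
\[
\bar w_0\le g^{-t}\bar w_t+K\Lambda+\frac{2\beta}\gamma\le-\frac{2\beta}\gamma+K\Lambda\le-\frac\beta\gamma .
\]
Choose a row $j$ of layer $0$ with $w_j\le-\beta/\gamma$.

The slack $i$ of this row has $x_i^\circ=\mu$ and $y_i=w_j$. On the rest of the support of $x^\circ$, one has $y\le\Lambda$. Therefore
\[
F_\gamma(u)\le\dotp bu+\gamma=F_0^\star+\gamma\dotp{x^\circ}y+\gamma\le F_0^\star-\mu\beta+\gamma(\Lambda+1)\le F_0^\star-\frac{\mu\beta}2 .
\]

The same slack has $x_i\le e^{-\beta/\gamma}\le\mu/2$. All other columns meeting row $j$ are links of layer $1$. As $b_j=\mu$, the residual $r=Ax-b$ satisfies $\norm r_1+\dotp\chi x\ge\mu/2$. Moreover $\dotp Cx-F_0^\star=\dotp{u^\circ}r+\beta\dotp\chi x$. Hence
\[
e_P(u)\ge\tfrac12\norm r_1+\beta\dotp\chi x\ge\frac{\mu\beta}2 .
\]
It remains to take $c\le\mu\beta/2$. \qed

\paragraph{Proof of Theorem~\ref{thm:slow}(iii).}
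Only $\norm{u_\gamma}_\infty\le1$ has to be checked. Strict feasibility and the injectivity of $A^\top$ make $-F_\gamma$ coercive. If $u$ is constant on each layer, so is $\nabla F_\gamma(u)$. The maximizer among such vectors is therefore a global maximizer. At this point, let $w_t$ be the value of $w$ on layer $t$, and let $x_t$ and $\xi_t$ be the masses of a link and of a slack of layer $t$. These masses are at most $1$. Since $\gamma\le c/d$, the quantity $\beta/\gamma$ exceeds any prescribed multiple of $n$ when $c$ is small.

For $t\ge2$, feasibility gives $ax_t\ge|b_{[t]}|$, so $|(1-a)w_{t-1}-aw_t|=|\log(dx_t)|\le Kn$. Iterating downward from $t=n$,
\begin{equation}\label{eq:back}
|w_t-g^{t-n}w_n|\le Kn\qquad(1\le t\le n).
\end{equation}
As $w_n=\log(d\xi_n)\le\log d$, it follows that $\xi_t\le e^{Kn-\beta/\gamma}$ for $1\le t<n$. Multiply the constraint of one row of layer $t$ by $g^t$, and sum over $1\le t\le n$. The links telescope, both for $x_\gamma$ and for $x^\circ$, which gives
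\[
\sum_{t=1}^ng^t\xi_t-agx_1=g^n(1-a)\ell_{n+1}\ge a\mu .
\]
Thus $\xi_n\ge a\mu g^{-n}/2$ and $|w_n|\le Kn$. By~\eqref{eq:back}, $|w_t|\le Kn$ for all $t\ge1$.

Finally $w_0=\log(d\xi_0)\le\log d$, so $x_1\le e^{Kn-\beta/\gamma}\le\mu/2$. The constraint of layer $0$ gives $\xi_0\ge\mu/2$, hence $|w_0|\le Kn$. We conclude that $\norm{u_\gamma}_\infty\le\frac12+K\gamma n\le1$. \qed

\section{Proofs of the non-expansiveness results}\label{app:rigid}

Write $A_j\in\RR^d$ for row $j$ of $A$, $A^i\in\RR^m$ for column $i$, and $e_j$ for the coordinate vectors of $\RR^m$. All updates are smooth. Such a map is non-expansive exactly when all its Jacobians have norm at most one. Every $x\in\RR^d_{++}$ is the primal vector at a fixed point for suitable data, namely $z=x$, $C=0$ and $b=Ax$.

\paragraph{Proof of Proposition~\ref{prop:linf}.}
Differentiate~\eqref{eq:root}. Row $j$ of the Jacobian of $\Psi$ is a convex combination of the vectors $e_j-\sign(A_{ji})A^i$, over the $i$ with $A_{ji}\ne0$. The weights are proportional to $|A_{ji}|x_is_j^{\sign(A_{ji})}$, and the vectors have $\ell^1$ norm $2(1-|A_{ji}|)$.

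For the projection on row $j$, the corresponding vectors are $e_j-A^i/A_{ji}$, of $\ell^1$ norm $(1-|A_{ji}|)/|A_{ji}|$. The weights are proportional to $A_{ji}^2x_i$, with $x$ taken after the projection. The other rows of this Jacobian are those of the identity.

In both cases the $\ell^1$ norm is at most $1$ exactly when $|A_{ji}|\ge\frac12$. This proves sufficiency. At a fixed point, the weights can be concentrated on any chosen $i$ by taking $x_i$ large, which proves necessity. \qed

\paragraph{Reduction to linear projections.}
Identify $\RR^m/\ker(A^\top)$ with $V\eqdef\range(A^\top)$. For $A_{ji}\ne0$, define on $V$
\[
P_{ji}h\eqdef h-\frac{h_i}{A_{ji}}A_j .
\]
The computation above does not use the normalization of the columns to show that the Jacobians of the projection on row $j$ are convex combinations of the $P_{ji}$, and that they approach each $P_{ji}$. Hence $A$ is stable if and only if some norm on $V$ makes all the $P_{ji}$ non-expansive. In that case their products are uniformly bounded.

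Scaling a row does not change these maps, and scaling a column conjugates them. Proportional rows, or proportional columns, give the same maps. Connected components split $V$ into invariant summands, each acted on only by its own rows, and one can take the sum of their norms. This justifies the reductions made in Section~\ref{sec:rigid}.

\paragraph{Proof of Theorem~\ref{thm:rigid}: sufficiency.}
In case (i), one has $P_{ji}A^\top u=A^\top u'$, where $u'$ is obtained from $u$ by replacing $u_j$ with $0$ or with $\pm u_l$ for some $l$. The quotient $\ell^\infty$ norm does not increase. In case (ii), $P_{ji}$ sets $h_i$ to zero and adds $\pm h_i$ to at most one other coordinate. The $\ell^1$ norm on $V$ does not increase.

The Jacobian of a block projection is the projection along the span of the rows of the block that is orthogonal for $\sum_ix_ih_ih_i'$, with $x$ taken after the step. By the theorem of \citet{Halperin62}, the powers of a product of orthogonal projections converge to the projection on the intersection of their ranges. This Jacobian is thus a limit of products of one-row Jacobians with the same $x$, and has norm at most one.

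\paragraph{Proof of Theorem~\ref{thm:rigid}: necessity.}
Let $A$ be reduced, connected and stable. As no two columns are proportional, any two coordinates of a vector of $V$ can be prescribed freely.

\smallskip\noindent\textit{Step 1: the entries can be scaled to $\pm1$.}
Consider a cycle $i_1,j_1,i_2,\dots,i_L,j_L,i_{L+1}=i_1$ of the bipartite graph. Its gain is $G=\prod_l|A_{j_li_{l+1}}/A_{j_li_l}|$. Suppose that the cycle has no chord and that $G\ne1$. Reversing it if necessary, assume $G>1$. The $L\times L$ submatrix of the cycle is invertible, since its determinant is a sum of two terms of different moduli. Hence some $h\in V$ equals $(1,0,\dots,0)$ on the coordinates $i_1,\dots,i_L$. The product $P_{j_Li_L}\cdots P_{j_1i_1}$ multiplies this restriction by $\pm G$, so its powers are unbounded.

Thus every chordless cycle has gain $1$. A chord splits a cycle into two shorter ones, whose gains multiply to the original gain. So every cycle has gain $1$. Scaling the entries on a spanning tree to modulus one then gives modulus one to all nonzero entries.

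\smallskip\noindent\textit{Step 2: a $2\times2$ submatrix without zeros is invertible.}
Otherwise, after changes of sign, two rows $j,k$ have all entries equal to $1$ in two columns $i,\alpha$. Take $h\in V$ with $h_i=0$ and $h_\alpha=1$. Then
\[
(P_{ki}P_{j\alpha})^Nh=h+N(A_k-A_j),
\]
which is unbounded because $A_k\ne A_j$. Since the entries are $\pm1$, it follows that two rows share at most two columns, and that two columns share at most two rows.

\smallskip\noindent\textit{Step 3: a shortest path.}
Suppose that both (i) and (ii) fail. Choose a row and a column, each with at least three nonzero entries, at minimal distance. Let $j_1,i_1,\dots,j_L,i_L$ be a shortest path from this row $j_1$ to this column $i_L$. By minimality, its interior vertices have degree two. Choose two columns $\alpha,\alpha'\ne i_1$ meeting row $j_1$, and two rows $k,k'\ne j_L$ meeting column $i_L$. None of them lies on the path. Change the signs of $\alpha,\alpha'$ so that $A_{j_1\alpha}=A_{j_1\alpha'}=1$.

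Neither $k$ nor $k'$ meets both $\alpha$ and $\alpha'$, and neither $\alpha$ nor $\alpha'$ meets both $k$ and $k'$. For $L=1$ this follows from Step~2. For $L\ge2$, a violation would produce an adjacent row and column of degree at least three, contrary to minimality. After relabeling, we may therefore assume that $A_{k\alpha'}=A_{k'\alpha}=0$.

Define
\[
S\eqdef P_{ki_L}P_{j_Li_{L-1}}\cdots P_{j_2i_1},\qquad
H\eqdef\{h\in V:\ h_{i_1}=\dots=h_{i_L}=0\},
\]
where $S=P_{ki_1}$ if $L=1$. Define $S'$ in the same way with $k'$. Both maps send $V$ into $H$ and fix $H$. Put $f=SA_{j_1}$ and $f'=S'A_{j_1}$. Then
\[
f_{\alpha'}=f'_\alpha=1,\qquad
\theta\eqdef f_\alpha=1\pm A_{k\alpha},\qquad
\theta'\eqdef f'_{\alpha'}=1\pm A_{k'\alpha'} ,
\]
so $\theta,\theta'\in\{0,1,2\}$. Also $f-f'=\pm A_k\pm A_{k'}\ne0$. For $h\in H$ and $\iota\in\{\alpha,\alpha'\}$,
\[
SP_{j_1\iota}h=h-h_\iota f,\qquad S'P_{j_1\iota}h=h-h_\iota f' .
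\]

\smallskip\noindent\textit{Step 4: an unbounded product.}
If $\theta=0$, then $(SP_{j_1\alpha})^Nf'=f'-Nf$ is unbounded. The case $\theta'=0$ is symmetric. Otherwise $\theta\theta'\ge1$. Let $T=SP_{j_1\alpha'}S'P_{j_1\alpha}$. For $h\in H$ with $h_{\alpha'}=0$,
\[
Th=h+h_\alpha(\theta'f-f'),\qquad(Th)_\alpha=\theta\theta'h_\alpha,\qquad(Th)_{\alpha'}=0 .
\]
If $\theta\theta'>1$, take $h=\theta'f-f'$. It has $h_{\alpha'}=0$ and $h_\alpha=\theta\theta'-1\ne0$, so $T^Nh$ grows geometrically. If $\theta=\theta'=1$, the map $S$ does not change the coordinates $\alpha$ and $\alpha'$. Hence $H$ contains a vector with $h_\alpha=1$ and $h_{\alpha'}=0$, and $T^Nh=h+N(f-f')$ is unbounded. Every case contradicts stability, so (i) or (ii) holds. \qed

\section{Notation}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Notation}&\textbf{Meaning}\\
\midrule
$F_\gamma$, $F_\gamma^\star$, $\Delta_k$&Dual function, optimal value, and gap after $k$ sweeps.\\
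$x(u)$, $r$, $E$&Primal vector, residual $Ax(u)-b$, and gap divided by $\gamma$.\\
$e_D$, $e_P$&Dual and primal errors for the unregularized program.\\
$\Psi$&Sweep of the two-block scheme.\\
$\Gamma$, $\Aa(\Gamma)$&Set of column patterns, and the matrices built from it and from slacks.\\
$a$, $g$&Modulus of the head entry of a link, and its gain $(1-a)/a$.\\
$w$, $W_t$&Scaled potentials in the hard instance, and their maximum on layer $t$.\\
$P_{ji}$&Limit Jacobian of the projection on row $j$ when column $i$ dominates.\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
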